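# A Small-Space Approximation Scheme for Euclidean k-Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

The planar k-median problem asks for k medians, placed anywhere in the plane, that minimize the total distance from n given points to their nearest medians. Arora, Raghavan and Rao approximate it within a factor 1 + 1/c by a dynamic program that takes time and space n^{O(c+1)}. Later dynamic programs are nearly linear in n, but their tables remain exponential in c.

We show that the exponential space is unnecessary. For every c ≥ 1, our randomized scheme finds a (1 + 1/c)-approximation with probability at least 1 − 1/n. It takes time n(c log n)^{O(1)} + 2^{O(c)} k log^{O(1)} n and uses only k(c log n)^{O(1)} words of memory. The same holds in every fixed dimension d ≥ 2, with 2^{O(c^{d−1})} in place of 2^{O(c)}.

## 1 Introduction

Arora, Raghavan and Rao [2] gave the first approximation scheme for k-medians in the plane. Their algorithm takes the shifted quadtree of Arora [1] and tabulates, for every square, every possible interface between the square and its exterior. Subsequent improvements have shortened the interface but kept the table. They therefore use memory exponential in the accuracy parameter c.

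One can save the memory by recomputing entries instead of storing them. This multiplies the exponent of the running time by the depth of the quadtree, which can be about log n. For dynamic programs on general tree decompositions there is evidence that some such loss is unavoidable [17]. We show that k-medians suffer no such loss. Our scheme uses space polynomial in c, and its running time has exponent O(c) in the plane.

**Related prior work:** Fix the dimension d. Kolliopoulos and Rao [15] reduced the running time to 2^{O((c log c)^{d−1})} n log^{O(1)} n. Har-Peled and Mazumdar [13] showed that the input can be replaced, in one pass, by a coreset of k(c log n)^{O(1)} weighted points. This shrinks the input, but not the exponential table used to solve it. Cohen-Addad, Feldmann and Saulpic [6] obtained near-linear time in doubling metrics.

The closest work is by Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [7]. Their dynamic program takes time 2^{Õ(c^{d−1})} n log^{O(1)} n for both k-medians and k-means, where Õ hides powers of log c. They ask whether these powers can be removed. Our time bound removes them for k-medians, although our main concern is space. They also prove a lower bound of 2^{Ω(c^{d−1})} for the discrete problem under Gap-ETH. A refutation of that hypothesis has since been announced (see the discussion in [4]), so we do not claim that our running time is optimal.

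Local search [8, 12] gives an approximation scheme in polynomial space, but its running time is n^{poly(c)}. Exhaustive search on a coreset also needs little space, but its time is exponential in k. We know of no earlier polynomial-space scheme with running time even 2^{Õ(c^{d−1})} n^{O(1)}.

### 1.1 Statement of the problem and results

**k-median problem:** Given a multiset P of n ≥ 2 *clients* in R^d and an integer 1 ≤ k ≤ n, find a set F ⊂ R^d of at most k *medians* minimizing

cost(F) = Σ_{p∈P} dist(p, F),

where distances are Euclidean.

We measure space in words. A word holds one coordinate or O(log(nc)) bits. Real arithmetic and rounding of input coordinates are needed only in the preprocessing of Section 3.3. The dynamic program works with numbers of O(log(nc)) bits.

**Theorem 1** *For every c ≥ 1, a randomized algorithm finds a solution to the planar k-median problem whose cost is, with probability at least 1 − 1/n, at most 1 + 1/c times the optimum. It runs in time*

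n (c log n)^{O(1)} + 2^{O(c)} k log^{O(1)} n

*and uses space k (c log n)^{O(1)}. Given n in advance, it reads the input only once.*

**Theorem 2** *In every fixed dimension d ≥ 2, Theorem 1 holds with 2^{O(c^{d−1})} in place of 2^{O(c)}. There is also a deterministic algorithm with the same approximation ratio and space bound that runs in time 2^{O(c^{d−1})} n^{O(1)}.*

Throughout, hidden constants depend only on d, and logarithms are binary.

### 1.2 Techniques

We first compute a price λ at which surplus medians can be closed. The price determines a radius around each point, as in Mettu and Plaxton [16]. A client may then pay a penalty proportional to its radius instead of being connected.

Next we construct interfaces of O(c^{d−1}) bits. Their precision varies with the local scale, in the spirit of the sparsity-sensitive patching of Kisfaludi-Bak, Nederlof and Węgrzycki [14]. The geometric tool is the approximation of convex functions due to Dudley [9] and to Bronshtein and Ivanov [5].

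The space bound comes from three further steps.

1. We describe each interface by its differences from the interface of a known constant-factor solution. A charging argument shows that few interfaces have long descriptions.
2. We pay penalties to cut the quadtree into components. In each component, only 2^{O(i)} interfaces need more than a 2^{−i} fraction of the maximum length, up to a constant factor.
3. Within a component we guess the long interfaces recursively, longest first, and tabulate only the short ones. Eliminating the i-th length class takes O(i) levels of recursion. The number of bits guessed along a branch is therefore O(c^{d−1}) · Σ_i i2^{−i} = O(c^{d−1}).

## 2 The dissection and the charging argument

Let m = Θ(c) be a power of two that exceeds a sufficiently large constant, and put B = m^{d−1}. We aim for the ratio 1 + O(1/m). Let N be the number of distinct client locations, which we store with their multiplicities.

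Write OPT_i for the least cost of at most i medians in Z^d, and put OPT = OPT_k. Section 3.3 justifies two assumptions.

**(A1)** P ⊂ {0, …, L−1}^d for a power of two L = (nm)^{O(1)}, and OPT ≥ n²m⁶. In particular k < N.

**(A2)** We have sets G_1 ⊂ … ⊂ G_k of client locations with |G_i| = i and cost(G_i) = O(OPT_i).

A computation is *quick* if its time and space are N(m log n)^{O(1)}. We use two standard data structures on O(N) points. The first answers orthogonal range counting queries and allows insertions [18]. The second answers (1 + 1/m)-approximate nearest neighbor queries [3]. Both are built quickly and take time (m log n)^{O(1)} per operation.

Choose a *shift* a uniformly from {0, …, L−1}^d. For a power of two ℓ, the *ℓ-grid* consists of the hyperplanes x_i ∈ −a_i − ½ + ℓZ. Its half-open cubes are the *cells* of side ℓ. The *root* is the cell of side 2L that contains [0, L−1]^d. The *cross* of a cell is its intersection with the union of its d axis-parallel bisecting hyperplanes. For 1 ≤ ℓ ≤ L and every integer z,

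Pr[ the hyperplane x_i = z + ½ belongs to the ℓ-grid ] = 1/ℓ.  (1)

Hence the ℓ-grid separates lattice points x and y with probability O(|x−y|/ℓ).

### 2.1 The price of a median

Nothing in this subsection depends on the shift.

For each power of two t ≤ k, compute an integer Φ_t between cost(G_{k+1−t}) and twice that cost. Let λ = min_t Φ_t/t, attained at t = τ. By (A2), and by rounding t down to a power of two, there is a constant C_0 ≥ 1 such that

OPT ≤ cost(G_{k+1−τ}) ≤ λτ,  and  λt ≤ C_0 · OPT_{k+1−t} for all 1 ≤ t ≤ k.  (2)

Put X = OPT/λ. Let box(x, r) be the closed ℓ_∞-ball of radius r about x, and define

ρ(x) = min { r : r · |P ∩ box(x, r)| ≥ λ }.

Then |ρ(x) − ρ(y)| ≤ ‖x−y‖_∞ and ρ(x) ≥ λ/n ≥ m⁶. At half-integer points, ρ can be evaluated by binary search and range counting. The minimality of ρ(x) gives

|P ∩ box(x, ρ(x)/2)| ≤ 2λ/ρ(x),  and so  Σ_{p ∈ P ∩ box(x, ρ(x)/2)} ρ(p) ≤ 3λ.  (3)

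With κ = 25d², define the *penalized cost*

pen(F) = Σ_{p∈P} min{ dist(p, F), κρ(p) }.

The next lemma turns a penalized solution into a true one. Part (b) is a standard pairing argument; compare [6].

**Lemma 3** *Let F be a set of O(N) lattice points.*

*(a) We can quickly add some number j ≥ 0 of clients to F so that the resulting set F′ has dist(p, F′) ≤ κρ(p) for every client p, and cost(F′) ≤ pen(F) − 21λj.*

*(b) Suppose |F| = k + j with j ≥ 1, and the clients are assigned to medians of F. We can quickly close j medians and reassign their clients. If the assignment costs at most 4·OPT, its cost increases by at most 20λj.*

**Proof:** (a) Scan the clients by nondecreasing ρ. Add p if box(p, 25dρ(p)) contains no current median. Once p has been scanned, it is within κρ(p) of a median. Thus cost(F′) = pen(F′).

Suppose p is about to be added, and let q be a client in box(p, ρ(p)). Its distance to the current medians is at least (25d−1)ρ(p). Its penalty κρ(q) is at least (25d−1)ρ(p) as well. This is clear if ρ(q) ≥ ρ(p). Otherwise q has been scanned, so its penalty is at least its distance to the medians.

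After p is added, q pays at most √d·ρ(p). There are at least λ/ρ(p) such clients q, so the penalized cost drops by at least 21λ.

(b) Let G = G_{k+1−τ}. Map each s ∈ F to a point of G at distance at most 2·dist(s, G). Among the medians with the same image, keep one closest to that image and call the others *spare*. There are at least j + τ − 1 ≥ max(j, τ) spare medians.

Let s be spare, and let s* be the kept median with the same image. For every client p assigned to s,

|s − s*| ≤ 4·dist(s, G) ≤ 4(|p−s| + dist(p, G)).

Give s a price equal to |s − s*| times its number of clients. By (2), the prices sum to at most 4(4·OPT + λτ) ≤ 20λτ. Close the j spare medians of least price, sending the clients of each s to s*. This costs at most 20λj. ∎

Call a lattice set F *regular* if

- |F| ≤ k + O(X),
- cost(F) = O(OPT), and
- dist(x, F) = O(ρ(x)) for all x ∈ R^d.

It suffices to check the last condition at clients, because box(x, ρ(x)) contains a client p, and ρ(p) ≤ 2ρ(x).

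For s ∈ F, let σ(s) be the distance from s to the nearest other point of F. Put α = 1/(4C_0), and call s *crowded* if σ(s) ≤ αρ(s).

**Lemma 4** *If F and F′ are regular, then F has O(X) crowded medians, and*

Σ_{s∈F} dist(s, F′)/ρ(s) = O(X).

**Proof:** Assign each client to a nearest median of F. Let s have n_s clients, of total cost φ_s. Call s *weak* if n_s σ(s) ≤ φ_s + 2αλ. We first show that O(X) medians are weak.

Fix a nearest neighbor in F for each weak median, and select each median independently with probability ½. Let U consist of the selected weak medians whose neighbor is not selected. For some outcome, U contains at least a quarter of the weak medians. Sending the clients of U to the neighbors shows that

cost(F∖U) ≤ 2·cost(F) + 2αλ|U|.

Put t = k + 1 − |F∖U|, so that |U| − O(X) ≤ t ≤ k. If t < 1 then |U| = O(X). Otherwise (2) gives λt ≤ O(OPT) + λ|U|/2, and again |U| = O(X).

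A crowded median s is weak. By (3), its clients within distance ρ(s)/2 contribute at most 2αλ to n_s σ(s). Every other client p contributes σ(s) ≤ |p−s|. This proves the first claim.

A median with n_s < αλ/(√d·ρ(s)) is also weak. Indeed, some client in box(s, ρ(s)) is then assigned to another median, so σ(s) ≤ 2√d·ρ(s).

Each weak median contributes O(1) to the sum in the lemma, because F′ is regular. For every other s, we have

n_s · dist(s, F′) ≤ Σ_{p assigned to s} (dist(p, F) + dist(p, F′)).

Dividing by n_s ρ(s) ≥ αλ/√d and summing over s gives O(X). ∎

Let **A** be the set obtained by applying Lemma 3(a) to G_k. The number of added medians is at most cost(G_k)/(21λ), so A is regular. The algorithm knows A. The analysis compares it with the following unknown solution.

**Lemma 5** *There is a regular set S ⊂ {0, …, L−1}^d with |S| ≤ k and cost(S) ≤ (1 + O(1/m))·OPT, in which distinct medians s and s′ satisfy |s−s′| ≥ ρ(s)/m.*

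**Proof:** Let S* be an optimal lattice solution, taken inside the bounding cube. Lemma 3(a) adds nothing to S*, since otherwise Lemma 3(b) would yield a cheaper solution with at most k medians. So S* is regular.

Let S be a maximal subset of S* in which all distinct s, s′ satisfy |s−s′| ≥ max(ρ(s), ρ(s′))/m. A discarded median s is within 2ρ(s)/m of S, so it is crowded in S*. By (3), reassigning its clients costs at most 4(φ_s + λ)/m. By Lemma 4 these costs sum to O(OPT/m).

Finally, let s be a nearest median of S* to a point x. Then ρ(s) = O(ρ(x)), so dist(x, S) = O(ρ(x)). ∎

### 2.2 Windows

Build a tree T from the root. A cell with side ℓ and center x is split into its 2^d children if ρ(x) < m²ℓ. The root is split, because ρ = O(L) there.

The center of an internal cell of side ℓ is within O(m²ℓ) of a client. So T has O(m^{2d} N log L) nodes and is built quickly. Every node has side at least m⁴/2.

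A *tile* is a cell W of side u whose center x satisfies 3u/2 ≤ ρ(x) ≤ 9u/2. We have u ≤ ρ ≤ 5u throughout W, and (3) gives

Σ_{p∈P∩W} ρ(p) ≤ 3λ.  (4)

For a client p, let u(p) be the power of two with 2u(p) ≤ ρ(p) < 4u(p). The cell of side u(p) containing p is a tile, which we call the tile of p.

**Definition 1** A *window* is a pair (Q, W) such that

- Q is an internal node of T, of side ℓ, and
- W is a tile of side u ≥ ℓ/m that meets Q and is within distance 4κu of the cross of Q.

Its *rank* is the integer j ≥ 0 with u = 2^j ℓ/m. Put

δ = u·2^{−⌈3j/2⌉}  and  H = u·2^{−3j/4}.

The *targets* of the window are the cells of side δ that lie in Q and are within distance 4κu of W.

At a point of Q ∩ W we have u ≤ ρ < (m² + 1)ℓ. Since u and ℓ are powers of two, it follows that

2^j ≤ m³  and  ℓ/m³ ≤ δ ≤ ℓ/m.  (5)

A window has 2^{O(j+1)} targets. It will name a few of them as containing medians. The next lemma, a form of the construction in [5, 9], shows that a few suffice.

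**Lemma 6** *Let Z be a finite nonempty subset of an axis-parallel box V with sides at most w. Let Γ be an axis-parallel hyperplane, and let H > 0. There is a subset Z′ ⊂ Z of size O((w/H + 1)^{d−1}) such that*

dist(x, Z′)² ≤ dist(x, Z)² + H²  *for all x ∈ Γ ∩ V.*

**Proof:** Write z̄ for the projection of z on Γ. Consider all pairs (x, z) in which x ∈ Γ ∩ V and z is a point of Z nearest to x. The sums x + z̄ are covered by O((w/H + 1)^{d−1}) boxes of diameter at most H. For each box that contains such a sum, choose one corresponding pair (x′, z′) and put z′ in Z′.

Let (x, z) be any pair, and let (x′, z′) be the pair chosen for its box. Since |x′−z| ≥ |x′−z′|,

|x−z′|² − |x−z|² ≤ (|x−z′|² − |x−z|²) + (|x′−z|² − |x′−z′|²)
  = 2⟨x−x′, z̄−z̄′⟩
  ≤ ½ |(x+z̄) − (x′+z̄′)|² ≤ H². ∎

Whether a given z occurs in a given box is a linear program in d−1 variables. So we may fix a deterministic polynomial-time rule that produces Z′.

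Given a window and a set F, apply this rule to the centers of the targets that meet F. Take V to be the intersection of the closure of Q with W enlarged by (4κ+1)u on every side. Do this for each of the d hyperplanes of the cross. We call the set of retained targets the *sketch* of F in the window. It is empty if no target meets F, and it depends only on which targets meet F.

The sides of V are O(min(u, ℓ)). Also u/H = 2^{3j/4} and ℓ/H = m2^{−j/4}. So a sketch has at most

q_j = O( min(2^j, m)^{3(d−1)/4} )

targets. A *value* of the window is any set of at most q_j targets. We give the window a *weight* b_j = O((j+1)q_j), chosen to be at least 1 and at least the logarithm of its number of values. Its *default* value is the sketch of A.

The window (Q, W) is *live* at a node R of T if R lies h levels below Q, where 1 ≤ h ≤ 4 log m, and R is within distance 4κu of W. Its *order* at R is h + j.

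The nodes where a window is live form, together with Q, a connected subtree. By (5), each target is either a node where the window is live or is contained in a leaf where it is live.

**Lemma 7** *The windows that are live at a given node and have order at least ν there have total weight O(B·2^{−ν/30}). In particular, O(B) windows are live at any node.*

**Proof:** Fix R, h and j. These determine Q and u, and the side of R is m2^{−h−j}u. The tile W is within O(u) of R and of one of d hyperplanes. This leaves O((m2^{−h−j} + 1)^{d−1}) choices.

Put μ = min(2^ν, m). The windows of order exactly ν have total weight

O( (ν+1)² · (m/μ)^{d−1} · μ^{3(d−1)/4} ) = O( (ν+1)² B μ^{−1/4} ).

By (5), only orders ν ≤ 7 log m occur, and for these μ ≥ 2^{ν/7}. The weight is therefore O((ν+1)² B 2^{−ν/28}). Summing over the orders from ν upward proves the lemma. ∎

All windows and their defaults can be computed quickly.

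### 2.3 The charging argument

Call a window *exceptional* if the sketch of S differs from the default. We charge exceptional windows to the discrepancy between S and A.

**Lemma 8 (Charging Lemma)** *The expected number of exceptional windows of rank j is O(8^j X/m).*

**Proof:** In an exceptional window, some target contains a point z of one of the sets S and A, and no point of the other. Charge the window to z. Let z′ be a point of the other set nearest to z.

Fix z and u. Together with j, these determine ℓ and δ. At most O(1) windows with these parameters are charged to z. A charge requires all of the following:

1. ρ(z) = O(u), because z is within O(u) of a tile of side u.
2. The δ-grid separates z from z′.
3. The point z is within O(u) of a hyperplane of the (ℓ/2)-grid.

The first condition does not depend on the shift. The second has probability O(|z−z′|/δ) and depends only on the shift modulo δ. Conditional on that residue, the third has probability O((u+δ)/ℓ) = O(2^j/m).

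Since 1/δ ≤ 4^j/u, the expected charge is O(8^j |z−z′|/(mu)). Summing over the powers of two u = Ω(ρ(z)) gives O(8^j/m) · |z−z′|/ρ(z). Now sum over z, applying Lemma 4 to (S, A) and to (A, S). ∎

## 3 Structure theorem and algorithms

We define a relaxed form of solution and show that a nearly optimal one has few long interfaces in each of its components. We then search for it in small space.

### 3.1 The structure theorem

We first choose *candidate* positions in each leaf R, whose side we denote by ℓ_R. Let y_R be a lattice point of R that is a coordinatewise median of the clients in R. If R has no clients, let y_R be any lattice point of R.

For each power of two e with 1 ≤ e ≤ ℓ_R/m³, consider the cells of side e in R that are within ℓ_∞-distance m³e of y_R. Choose one lattice point from each as a candidate. There are (m log n)^{O(1)} candidates in R.

**Definition 2** A *plan* opens at most one candidate in each leaf as a median and gives each window a value. Every target that appears in a value must contain an open median. A client p in a leaf R pays the least of the following, rounded up to an integer:

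- the penalty κρ(p);
- its distance to the median opened in R, if there is one;
- its distance to the farthest point of a target, for any target in the value of a window live at R.

The *cost* of the plan is the total payment.

If a plan opens the set F, then pen(F) is at most the cost of the plan.

**Lemma 9** *For every shift there is a plan with at most k medians in which the value of each window is the sketch of S. Its cost is at most cost(S) + Δ, where Δ ≥ 0 and E[Δ] = O(OPT/m). If the values of any y windows are then replaced by the empty set, the cost is at most cost(S) + Δ + 3κλy.*

**Proof:** Rounding the payments costs at most n ≤ OPT/m. We include this in Δ and ignore it below.

*Opening the medians.* Let s ∈ S lie in the leaf R. The diameter of R is O(ρ(s)/m²). By Lemma 5, s is the only point of S in R, and it is the nearest median of every client in R.

Choose the least e with ‖s − y_R‖_∞ ≤ m³e, and open the candidate s̃ chosen from the cell of side e that contains s. By (5), every target containing s also contains s̃. So the sketches of S are legal values.

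Either e = 1 and s̃ = s, or |s̃ − s| = O(|s − y_R|/m³). The point y_R minimizes the sum of ℓ_1-distances to the clients in R, so

|P∩R| · |s − y_R| ≤ (1 + √d) Σ_{p∈P∩R} |p−s|.

Hence the clients that share a leaf with their nearest median lose O(OPT/m) in total.

*The other clients.* Let p have nearest median s ∈ S, and put r = |p−s| and u = u(p). If r > κρ(p), then p pays its penalty and loses nothing. Assume therefore that r ≤ κρ(p) < 4κu.

Let Q be the lowest node containing both p and s, and let ℓ be its side. We have dealt with the case that Q is a leaf. If ℓ > mu, let p pay its penalty, which is O(u). This event has probability O(r/(mu)), so it contributes O(r/m) to the expected loss.

Otherwise the segment ps meets the cross of Q at a point x. The node Q and the tile of p form a window, and we let p *rely* on it. This window is live at the leaf R of p. Indeed, the parent of R is split, so ρ(p) < (2m²+1)ℓ_R, and hence ℓ ≤ m⁴ℓ_R.

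The cell of side δ containing s is a target; let z be its center. By Lemma 6, the sketch contains a target whose center z′ satisfies

|x−z′|² ≤ |x−z|² + H².  (6)

Using this target, p pays at most r + O(δ) + |x−z′| − |x−z|. With t = |x−s|, its loss is at most

O(δ) + √(t²+H²) − t ≤ O(δ) + min(H, H²/t) ≤ O(δ) + H^{3/2} t^{−1/2}.

Fix the rank j, and with it ℓ. In each coordinate direction the segment crosses some number b ≤ r of half-integer hyperplanes, at distances t = r(i−½)/b from s, for i = 1, …, b. The sum of t^{−1/2} over these crossings is O(√r). By (1), each hyperplane belongs to the (ℓ/2)-grid with probability 2/ℓ. So the expected loss at rank j is

O( (δr + H^{3/2}√r)/ℓ ) = O( (2^{−j/2} r + 2^{−j/8} √(ur))/m ).  (7)

Summing over j gives O((r + √(ur))/m). We now distinguish three cases.

*Case 1: r ≥ αρ(p)/10.* The bound is O(r/m).

*Case 2: r < αρ(p)/10 and s is crowded.* The bound is O(ρ(p)/m), and p lies in box(s, ρ(s)/2). By (3) and Lemma 4, all such clients together lose O(Xλ/m) = O(OPT/m) in expectation.

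*Case 3: r < αρ(p)/10 and s is not crowded.* We claim that |x−z′| − |x−z| ≤ O(δ). This is clear if z′ = z. It also holds if √d·δ > αu/2, because then H ≤ u = O(δ).

In the remaining situation, the target centered at z′ contains a point of S other than s. Hence

|x−z′| ≥ αρ(s) − r − √d·δ ≥ αu.

By (6), |x−z′| − |x−z| ≤ H²/(αu) = O(δ), which proves the claim. Only the first term of (7) remains, so the expected loss is O(r/m).

Summing over the clients bounds E[Δ]. Finally, the clients that rely on a window lie in its tile. By (4), their penalties total at most 3κλ. This proves the last assertion. ∎

The *label* of a node R consists of the values of the windows live at R, together with one bit that says whether R contains an open median. A label is *blank* if all its values are empty. Each node has two blank labels.

For i ≥ 0, let 𝓛_i(R) be the set of labels of R in which at most B·2^{−30di} windows of order less than 30i differ from their defaults. Thus 𝓛_0(R) contains all labels.

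**Lemma 10** *There is a constant C_1 such that log |𝓛_i(R)| ≤ C_1 B 2^{−i} + 1.*

**Proof:** By Lemma 7, the windows of order at least 30i need O(B2^{−i}) bits. Put t = B2^{−30di}. Choosing at most t of the O(B) other windows takes O(t(i+1)) bits. Each has rank j < 30i and weight O(2^{j(d−1)}), so their values take O(t·2^{30(d−1)i}) bits. Both quantities are O(B2^{−i}). ∎

We shall use the following observation twice.

**Lemma 11** *In a rooted tree with at most 2^d children per node, choose w ≥ 1 nodes other than the root. Some non-root node R has at least w/2^{d+1} chosen nodes in its subtree, and fewer than w/2 among its proper descendants.*

**Proof:** Some child of the root has the first property. Take a deepest non-root node that has it. The subtree of each of its children contains fewer than w/2^{d+1} chosen nodes. ∎

**Definition 3** A *sealing* of a plan is a set of nodes with blank labels that includes the root. Deleting the edge above every sealed node other than the root splits T into *components*, each with a sealed node at its top. The sealing is *K-sparse* if, for every i ≥ 1, each component has at most 2^{Ki} nodes R, other than its top, whose label is not in 𝓛_i(R).

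**Theorem 12 (Structure Theorem)** *There is a constant K such that, with probability at least ½ over the shift, some plan with at most k medians and cost at most (1 + O(1/m))·OPT has a K-sparse sealing.*

**Proof:** Start with the plan of Lemma 9 and seal only the root, where no window is live. To *seal* another node, we empty the values of all windows live at it. This may move other labels away from their defaults, so we must account for that effect.

Call a window *marked* if it is exceptional or has been emptied. Call a node *i-heavy* if more than B2^{−30di} marked windows are live at it with order less than 30i. A node that is not i-heavy has its label in 𝓛_i. A node that becomes i-heavy stays so.

Repeat the following step as long as possible. Find an i ≥ 1 and a component with w > 2^{Ki} i-heavy nodes other than its top. Seal the node given by Lemma 11, and call this a seal of *type i*. For K ≥ 2, each of the two new components has at least w/2^{d+1} i-heavy nodes.

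Every step seals a new node, so the process ends. The final sealing is K-sparse. It remains to bound the number Y of steps.

Let Y_i be the number of seals of type i, and let N_i be the final number of i-heavy nodes. Suppose Y_i ≥ 1, and cut T at the seals of type i only. Each of the Y_i + 1 parts has at least 2^{Ki−d−1} i-heavy nodes. This follows by induction on these seals, because the two parts created by a seal contain the two components it creates. Thus

Y_i ≤ 2^{d+1−Ki} N_i.

Let E_i be the number of exceptional windows of rank less than 30i. By Lemma 7, at most E_i + O(YB) windows of rank less than 30i are marked. A window (Q, W) has order less than 30i only at nodes fewer than 30i levels below Q, and there are 2^{O(i)} such nodes. So there is a constant C_2, independent of K, with

N_i ≤ 2^{C_2 i} (E_i/B + Y).

Combining the two bounds gives

Y ≤ 2^{d+1} Σ_{i≥1} 2^{(C_2−K)i} (E_i/B + Y).

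Choose K ≥ C_2 + 91 so large that the coefficient of Y on the right is at most ½. Lemma 8 gives E[E_i] = O(2^{90i} X/m). Therefore E[Y] = O(X/(mB)).

The process empties O(YB) windows. By Lemma 9, the final cost is at most cost(S) + Δ + O(YBλ). The last two terms are nonnegative and have expectation O(OPT/m). Markov's inequality and Lemma 5 complete the proof. ∎

### 3.2 The dynamic program

#### 3.2.1 The tables

A choice of labels and open candidates describes a plan exactly when the following local conditions hold.

- At an internal node R, each window has the same value in all the labels of R and its children in which it appears. The bit of R is the OR of the bits of its children. If R itself appears as a target in its label, then its bit is 1.
- At a leaf R, the bit says whether a candidate is open. Every target that appears in the label and is contained in R contains that candidate.

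This equivalence follows from the two properties of live windows stated before Lemma 7. A client's payment depends only on the label and the open candidate of its leaf.

A *fragment* consists of the subtree of a node, called its *top*, with some disjoint proper subtrees removed. The roots of the removed subtrees are its *holes*. Labels are prescribed at the top and at the holes.

A *partial plan* for a fragment labels its other nodes and opens candidates in its leaves, so that the local conditions hold at all its nodes. It has a number of medians and a cost, both counted over the leaves of the fragment.

A *profile* is a list of pairs (number of medians, cost), each attained by a partial plan. We *add* profiles by taking all sums of one pair from each, and *merge* them by taking their union.

As in [6], we keep profiles short by rounding costs. Divide the positive costs into intervals of ratio 1 + η, and treat zero as its own interval. In each interval, keep only one pair with the fewest medians. We choose η below, with 1/η = (m log n)^{O(1)}, so a profile has size (m log n)^{O(1)}. Any number of pairs can be merged into a profile one at a time, at a total loss of one factor 1 + η.

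Let I be the least nonnegative integer such that

C_1 B 2^{−I} ≤ log |T|.

Then I = O(log m), and Lemma 10 gives |𝓛_I(R)| ≤ 2|T|.

The only permanent table holds two profiles for each node R. They belong to the whole subtree of R, with each of its two blank labels. We call them the *stored profiles*.

#### 3.2.2 Computing the tables

We use two procedures. Each takes a fragment and returns a profile for it.

**Sweep** traverses the fragment in postorder. At a node R other than the top, the allowed labels are those in 𝓛_I(R) and the two blank labels. At the top and at the holes, only the prescribed label is allowed. For each allowed label it computes a profile as follows.

- A hole has the profile {(0, 0)}.
- At a leaf, try every candidate, and also try opening none.
- At an internal node, try every consistent tuple of allowed labels for the children. Add their profiles, and merge the results.
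- If R is not the top, its label is blank, and no hole lies in its subtree, also merge in the corresponding stored profile.

The tables of the children are discarded as soon as the table of their parent is complete.

**Solve** is recursive, and its levels of recursion are called *rounds*. The rounds are grouped into phases 1, …, I. Phase i has r_i = O(i) rounds, where r_i is the least integer with

(1 − 2^{−d−1})^{r_i} · 2^{Ki} < 1.

In a round of phase i, Solve tries the following options one at a time and merges the results.

- Pass the fragment unchanged to the next round.
- Choose a node R of the fragment other than its top, and a label in 𝓛_{i−1}(R). Split the fragment into a lower one with top R and an upper one with hole R, prescribing this label in both. Pass both to the next round and add their profiles.

After the last round, Solve calls Sweep.

If I ≥ 1, we compute all stored profiles bottom-up by Solve. If I = 0, every label is allowed in Sweep. In that case we simply run Sweep on T for the two labels of the root, without stored profiles.

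Let h_T be the number of levels of T, and let r* = Σ_i r_i = O(log² m). Set η = 1/(m·h_T·(h_T + r*)).

**Lemma 13** *Suppose a plan with at most k medians and cost Φ has a K-sparse sealing. Then one of the profiles of the root contains a pair with at most k medians and cost at most (1 + O(1/m))Φ.*

**Proof:** First suppose that no pairs are ever discarded. If I = 0, the claim is immediate. Otherwise we show, bottom-up, that the stored profile of each sealed node contains the pair of the given plan on its subtree.

Fix a sealed node, and let C be its component. Call a node *inner* in a fragment if it lies in both C and the fragment and is not the top of the fragment. We follow options of Solve that split only at inner nodes and use their labels in the given plan.

We maintain the invariant that, at the start of phase i, all inner nodes have labels in 𝓛_{i−1}. This is trivial for i = 1.

At the start of phase i, at most 2^{Ki} inner nodes have labels outside 𝓛_i. Suppose a fragment has w such nodes in some round of this phase. If w = 0, pass it on unchanged. Otherwise split it at the node given by Lemma 11.

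That node lies on a path from the top to a node of C, so it is inner. By the invariant, its label is among those tried. Each of the two new fragments has at most (1 − 2^{−d−1})w inner nodes with labels outside 𝓛_i. After r_i rounds none remain, which establishes the invariant for the next phase.

When Sweep is called, all inner nodes therefore have allowed labels. Each node of the fragment outside C lies in the subtree of a sealed node whose parent is in C. Such a subtree contains no hole, because all holes belong to C. By induction, its stored profile supplies the required pair. So Sweep finds the pair of the given plan on each final fragment, and Solve adds these pairs.

Now account for the discarded pairs. A pair passes through at most h_T + r* merges between one stored profile and the next, and stored profiles are nested at most h_T deep. Discarding never increases the number of medians. It increases the cost by a total factor of at most (1+η)^{h_T(h_T+r*)} = 1 + O(1/m). ∎

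#### 3.2.3 Time and space

**Lemma 14** *For a fixed shift, the profiles of the root can be computed in time 2^{O(B)} N log^{O(1)} n and space N(m log n)^{O(1)}. Within the same bounds we can recover the medians of a plan attaining any pair in them.*

**Proof:** *Time.* A node has 2^{O(B)} labels, so one call of Sweep takes time 2^{O(B)} N log^{O(1)} n. This settles the case I = 0.

For 1 ≤ i ≤ I, the choice of I gives log |T| < C_1 B 2^{−(i−1)}. Together with Lemma 10, this shows that a call in phase i makes 2^{O(B2^{−i})} recursive calls. The total number of calls in one run of Solve is therefore

2^{O(B · Σ_i i2^{−i})} = 2^{O(B)}.

Within a call, we list 𝓛_{i−1}(R) by generating all labels of R and testing each. This adds work to the call but does not increase the branching. There are 2|T| runs of Solve, and |T| = 2^{O(B)} when I ≥ 1. The time bound follows.

*Space.* The tree, the windows, their defaults and the stored profiles occupy N(m log n)^{O(1)} words.

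The recursion has depth r*. Each frame holds O(r*) nodes with their labels, and O(1) profiles. So the stack occupies (m log n)^{O(1)} words.

Only one Sweep is active at a time. It holds O(h_T) tables, each with at most 2|T| + 2 labels and profiles. This is again N(m log n)^{O(1)} words.

*Recovering the medians.* View the processing of a node in Sweep as a recursive call. To trace a pair, rerun the call that produced it, and find the option and the subsidiary pairs that were used. Discard the tables, and then trace those pairs in turn.

Within one run of Solve, a call is repeated at most once for itself and once for each of its ancestors. At most one stored profile per node is traced. So the time grows by a factor O(h_T + r*), and the space bound is unchanged. ∎

### 3.3 Preprocessing and proof of the main theorems

#### 3.3.1 Initial perturbation

We establish (A1) along the lines of [2]. The algorithm of Feder and Greene [11] finds a 2-approximation for k-center in time O(N log k). Let D be its radius. If D = 0, we have a solution of cost zero. Otherwise the k-median optimum lies between D/4 and nD.

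Along each axis, sort the coordinates and shorten every gap longer than mnD to exactly mnD. The shortened gaps divide the clients into groups, and each group is translated rigidly. Both before and after the change, different groups are at distance at least mnD. In a solution of cost less than mnD, no median serves two groups. Such solutions therefore transfer between the two instances by translation, with no increase in cost.

Now round the clients to a grid of spacing D/(8n²m⁶), and scale that spacing to 1. After scaling, rounding the clients or the medians changes any cost by O(n). The optimum is now at least n²m⁶, and the coordinates are (nm)^{O(1)}. This gives (A1) at a loss of a factor 1 + O(1/m).

#### 3.3.2 Constant-factor solutions

For (A2) we use a grid version of the greedy algorithm of Mettu and Plaxton [16]; see also [10]. We include the proof because we need multiplicities and small space.

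**Lemma 15** *Under (A1), sets G_i as in (A2) can be computed quickly and deterministically.*

**Proof:** Use the shift 0, and consider the cells inside the root that contain clients, allowing sides less than 1. Let val(Q) be the side of Q times |P ∩ Q|. Let tQ be the closed concentric cube with t times the side of Q. Call Q *free* if 200Q contains no median chosen so far.

To choose the next median, start at a free cell of greatest value. From the current cell R, move to a most valuable cell R⁺ of half the side inside 5R, and repeat. This *chain* settles on a client, which becomes the next median.

Below a constant side length, 200Q contains only one client location. So only O(log L) levels need to be stored. Each new median affects O(1) cells per level, and the algorithm is quick.

From a cell R of side ℓ, the centers of the later cells in a chain move by at most 4.5ℓ in the ℓ_∞ norm. In particular, 3R′ ⊂ 12R for R′ = R and for every later cell R′. We claim:

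(∗) If R is in the chain of a median g, g ∉ 200Q, and 3R meets 12Q, then val(R⁺) ≥ val(Q).

Indeed, if Q has side ℓ′, then 100ℓ′ < 6ℓ + 6ℓ′, so ℓ > 15ℓ′. Hence Q lies in the interior of 5R, and its ancestor of side ℓ/2 was a possible choice for R⁺.

Stop after i ≤ k medians. Let M be the greatest value of a free cell, and let F be an optimal set of i medians. For s ∈ F, let M_s ≤ M be the greatest value of a free cell Q with s ∈ 3Q, or 0 if there is none. Call Q *far* if 3Q misses F. Summing sides client by client shows that the far cells have total value at most 2·cost(F).

From each chain, delete the cells up to and including the last R for which 3R meets 12Q, for the starting cell Q of some later chain. Every starting cell has value at least M. By (∗), so does the first remaining cell of each chain. Let U_g be the union of the cubes 3R over the remaining cells of the chain of g. The sets U_g are pairwise disjoint.

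We match the chosen medians with the points of F as follows.

- If g ∈ F, match it with s = g. Then s ∈ U_g and M_s = 0.
- Otherwise, if U_g meets F, take the last cell R of the chain for which 3R meets F. Match g with some s ∈ F ∩ 3R. Then R⁺ is far, and val(R⁺) ≥ M_s by (∗).
- Match the remaining medians arbitrarily. The first remaining cell of each of their chains is far and has value at least M.

The far cells used here are distinct. Hence Σ_s M_s ≤ 2·cost(F).

Next fix s, and let ℓ be the greatest side of a free cell Q with s ∈ 3Q. All cells Q′ of side ℓ/2 with s ∈ 3Q′ are free. There are O(1) of them, and they contain all smaller cells with this property. So the free cells Q with s ∈ 3Q have total value O(M_s).

It follows that all free cells together have value O(cost(F)). Each client p outside G_i lies in a maximal free cell, whose side is Ω(dist(p, G_i)). Therefore cost(G_i) = O(OPT_i). ∎

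#### 3.3.3 Reading the input once

We reduce N by the coreset construction of Har-Peled and Mazumdar [13], which we recall. Put ξ = 1/(m log n).

Suppose we are given n′ ≤ n clients at more than k locations. Sections 3.3.1 and 3.3.2 yield a constant-factor solution and an assignment g(p), of cost Φ. Let r(p) be the least number of the form 2^i Φ/n′, with i ≥ 0, that is at least |p − g(p)|.

Group the clients by g(p), by r(p), and by their cell in a grid of side ξr(p). Move each group to one of its members. This leaves at most N_0 = O(kξ^{−d} log n) locations. The total movement is O(ξΦ), so the cost of every set of at most k medians changes by a factor 1 ± O(ξ).

Read the input in blocks of N_0 points. Whenever two summaries represent the same number of blocks, merge them and apply the reduction. At most O(log n) summaries are held at once, and each client takes part in O(log n) reductions.

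The union of the final summaries has N = k(m log n)^{O(1)} locations. It preserves the cost of every solution within a factor 1 ± O(1/m). The pass takes time n(m log n)^{O(1)} and space k(m log n)^{O(1)}.

#### 3.3.4 Proof of Theorems 1 and 2

Summarize the input and perturb the summary. Compute the sets G_i, the price λ and the set A. Choose a shift and run the dynamic program. Recover the medians F of a cheapest pair at the root with at most k medians. Such a pair exists, because the plan with no medians and only blank labels is always considered.

By Theorem 12 and Lemma 13, with probability at least ½,

pen(F) ≤ (1 + O(1/m))·OPT.

Apply Lemma 3(a), which adds some number j of medians, and assign the clients by (1 + 1/m)-approximate nearest neighbors. The assignment costs at most (1 + 1/m)·pen(F) − 21λj. If there are now more than k medians, close the surplus, at most j, by Lemma 3(b). The result always has at most k medians. For a successful shift, its assignment costs at most (1 + O(1/m))·OPT.

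Repeat with ⌈log n⌉ independent shifts, reusing the memory, and keep the cheapest assignment. The failure probability is at most 1/n. Undo the perturbation. Taking m to be a sufficiently large multiple of c, rounded up to a power of two, gives the ratio 1 + 1/c.

The time and space bounds follow from Lemma 14 and Section 3.3.3, since B = O(c^{d−1}). The shift is the only random choice, so trying all L^d = (nm)^{O(1)} shifts gives the deterministic algorithm. ∎

## 4 Further work

Lemmas 13 and 14 use very little geometry. They need only a dynamic program on a tree in which long interfaces are rare within each component. It would be interesting to prove analogous structure theorems for k-means, for facility location with nonuniform costs, and for the traveling salesman problem.

Two questions remain for k-medians. If the input may be read repeatedly, can the working space be reduced to (c log n)^{O(1)} while keeping time 2^{O(c^{d−1})} n^{O(1)}? And can the exponent be reduced to o(c^{d−1}), with any amount of space?
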